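\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A Cauchy--Schwarz Proof of the Bhattacharyya Bounds for Blind Recognition of Polar Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver that intercepts a polar-coded signal must tell frozen positions from information positions before it can decode. Tu, Yang, Feng, and Niu bounded the error probability of this task, under an ideal successive cancellation (SC)-consistent model, by means of an overlap coefficient. Their main inequality confines this coefficient between two explicit functions of the Bhattacharyya parameter. They obtained its upper half from a quadratic majorant built by Hermite interpolation. In this paper, we prove the same inequality, for every binary-input channel, in two steps. First, the triangle inequality in the plane gives the lower bound. Second, that lower bound with the channel inputs exchanged gives the upper bound after one use of the Cauchy--Schwarz inequality. No derivative, interpolation formula, or case distinction is involved. The position-wise and sequence-level error bounds follow under the same ideal model, with equal priors and costs. As a complement, we give the best possible bounds on the overlap coefficient of a symmetric channel with a given Bhattacharyya parameter.
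\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{non-cooperative} receiver has to learn the channel code from the noisy signal itself. For a polar code~\cite{Arikan2009} of known length whose frozen bits are zero, this amounts to labeling each source position as a frozen position or an information position. It is natural to ask how the difficulty of labeling position $i$ depends on the usual reliability measure of its synthetic channel, the Bhattacharyya parameter $Z_i$.

Recognition algorithms fall into two families. One works with hard decisions and the structure of the generator matrix~\cite{Yi2023,Xu2026}. The other works with soft information~\cite{Wang2023}, and includes the successive cancellation (SC) list method of~\cite{TuBSCL}, which compares an averaged soft metric with $\ln 2$.

The work closest to ours is that of Tu, Yang, Feng, and Niu~\cite{TuHT}. Under an ideal SC-consistent model, they identified this comparison as a likelihood-ratio test and bounded its error probability through the overlap coefficient $\Omega_i$ of the two hypotheses. These steps rest on classical detection theory. The result that ties them to polar-code reliability is \cite[Theorem~4]{TuHT}, which we regard as the main theorem of that paper:
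\begin{equation}
\sqrt{\frac{1+Z_i^2}{2}}\le\Omega_i\le\psi(Z_i),
\label{eq:main}
\end{equation}
where
\begin{equation}
\psi(z)\triangleq\frac{1-z^2}{\sqrt2}+z\sqrt{\frac{1+z^2}{2}}.
\label{eq:psi}
\end{equation}
In~\cite{TuHT}, the lower bound comes from Jensen's inequality, and most of the effort goes into the upper bound. After the case $Z_i=0$ is treated separately, a quadratic is fitted to $\sqrt{(1+x^2)/2}$ with a simple node at $0$ and a double node at $1/Z_i$. The sign of a third derivative and the Hermite remainder formula show that the quadratic is a majorant, and its expectation is then evaluated. We know of no other proof of \eqref{eq:main} in the literature. The sequel~\cite{TuDE} improves the error bounds numerically, by density evolution.

Inequality \eqref{eq:main} also compares two $f$-divergences. General theorems reduce such comparisons to finite-dimensional optimization problems~\cite{HV2011,GSS2014}, which must still be solved for the pair at hand. In statistics, the Hellinger distance from a density to a mixture is routinely estimated up to constant factors; see, e.g., \cite[Ch.~4]{vdG2000}. A folklore argument of this kind, which combines the Hellinger triangle inequality with convexity, treats both components of the mixture together. We do so too, but that argument yields only the tangent to $\psi$ at $z=1$.

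This paper makes two contributions.
\begin{enumerate}
\item We show that the upper bound in \eqref{eq:main} follows from the lower bound by exchanging the channel inputs and applying the Cauchy--Schwarz inequality once (Theorem~\ref{thm:main}). This replaces the whole interpolation argument. The proof uses only the definitions of $\Omega_i$ and $Z_i$ and holds for every binary-input channel.
\item For symmetric channels, which include the synthetic channels of~\cite{TuHT}, we tighten both sides of \eqref{eq:main} (Proposition~\ref{prop:sym}). This complement is not needed for the first contribution.
\end{enumerate}

Section~II fixes the notation, and Section~III recalls the recognition model. Section~IV proves \eqref{eq:main} and the error bounds that follow from it in that model. Section~V discusses tightness, and Section~VI closes the paper.

\section{Preliminaries}

\subsection{System Model}

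A source vector $\mathbf u\in\{0,1\}^N$, $N=2^n$, is encoded as $\mathbf c=\mathbf u\mathbf G_N$, where $\mathbf G_N=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes n}$ and the frozen entries of $\mathbf u$ are zero. Binary phase-shift keying over the additive white Gaussian noise channel (BPSK-AWGN) produces the samples $r_j=1-2c_j+n_j$, with independent $n_j\sim\mathcal N(0,\sigma^2)$. The receiver knows $N$ but not the frozen set, and it observes $M$ independent noisy codewords.

\subsection{SC Synthetic Channels}

For $0\le i\le N-1$, the $i$-th synthetic channel has input $u_i$, output $y=(\mathbf r,u_0^{i-1})$, and transition density
\begin{equation}
W_i(y|u_i)=2^{-(N-1)}\sum_{u_{i+1}^{N-1}}p(\mathbf r\,|\,\mathbf u\mathbf G_N).
\label{eq:synthetic}
\end{equation}
Its log-likelihood ratio is $\Lambda_i(y)=\ln[W_i(y|0)/W_i(y|1)]$. Put
\[
P_i\triangleq W_i(\cdot|0),\qquad
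Q_i\triangleq\tfrac12W_i(\cdot|0)+\tfrac12W_i(\cdot|1).
\]
The overlap coefficient and the Bhattacharyya parameter are
\begin{equation}
\Omega_i\triangleq\int\!\sqrt{P_iQ_i},\qquad
Z_i\triangleq\int\!\sqrt{W_i(\cdot|0)W_i(\cdot|1)}.
\label{eq:defs}
\end{equation}
Integrals are taken with respect to a common dominating measure, which we omit from the notation. The definitions \eqref{eq:defs} make sense for any binary-input channel $W_i$.

\section{Hypothesis-Testing Model of Blind Recognition}

The model in this section is taken from~\cite{TuHT}. It is used for the error bounds only, and plays no part in the proof of \eqref{eq:main}.

\subsection{Position-Wise Test}

In the ideal SC-consistent model, the recursion at position $i$ runs with the correct prefix. The outputs $Y_1,\ldots,Y_M$ are modeled as independent, with law $P_i$ at a frozen position and law $Q_i$ at an information position. Write $P_i^{\bullet M}$ and $Q_i^{\bullet M}$ for the product densities. The soft metric of~\cite{TuBSCL} is
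\[
C_i(y)\triangleq\ln\bigl(1+e^{-\Lambda_i(y)}\bigr)
=\ln\frac{Q_i(y)}{P_i(y)}+\ln2.
\]
The neutral rule, which corresponds to equal priors and costs, declares an information position when $\frac1M\sum_m C_i(Y_m)>\ln2$. By the last display, this happens exactly when $Q_i^{\bullet M}>P_i^{\bullet M}$. The average of its two one-sided error probabilities is therefore
\begin{equation}
P_{e,i}^{(M)}=\frac12\int\min\bigl(P_i^{\bullet M},Q_i^{\bullet M}\bigr).
\label{eq:Pe}
\end{equation}

\subsection{Sequence-Level Model}

Let $\mathcal E_i$ be the event that position $i$ is mislabeled, let $\mathcal R_i\triangleq\bigcap_{j<i}\mathcal E_j^c$, and let $\mathcal E_{\rm tot}\triangleq\bigcup_i\mathcal E_i$. The ideal sequence-level model of~\cite{TuHT} stipulates that, given $\mathcal R_i$, the test at position $i$ is the one just described, so that $\Pr(\mathcal E_i\mid\mathcal R_i)=P_{e,i}^{(M)}$. This is an assumption of the model, and we do not claim it for a practical SC recursion. By the chain rule,
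\begin{equation}
\Pr(\mathcal E_{\rm tot})=1-\prod_{i=0}^{N-1}\bigl(1-P_{e,i}^{(M)}\bigr).
\label{eq:chain}
\end{equation}

\section{Performance Analysis of the Recognition Rule}

\subsection{Error Bounds in Terms of the Overlap Coefficient}

The following estimates are the classical Bhattacharyya bounds~\cite{Kailath1967}. We include their standard proof for completeness.

\begin{proposition}
\label{prop:classical}
For the neutral rule in the ideal SC-consistent model,
\begin{equation}
\frac12\Bigl(1-\sqrt{1-\Omega_i^{2M}}\Bigr)\le P_{e,i}^{(M)}\le\frac12\,\Omega_i^M.
\label{eq:classical}
\end{equation}
\end{proposition}

\begin{proof}
Write $\varepsilon=P_{e,i}^{(M)}$. By \eqref{eq:Pe}, the minimum of the two product densities has integral $2\varepsilon$, so their maximum has integral $2-2\varepsilon$. The geometric mean of the minimum and the maximum has integral $\Omega_i^M$. Hence
\[
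2\varepsilon\le\Omega_i^M\le\sqrt{2\varepsilon(2-2\varepsilon)}=\sqrt{1-(1-2\varepsilon)^2},
\]
where the second step is the Cauchy--Schwarz inequality. Solving for $\varepsilon$ gives \eqref{eq:classical}.
\end{proof}

\subsection{Connection to the Bhattacharyya Parameter}

We come to the new proof of \cite[Theorem~4]{TuHT}.

\begin{theorem}
\label{thm:main}
For every binary-input channel $W_i$,
\[
\sqrt{\frac{1+Z_i^2}{2}}\le\Omega_i\le\psi(Z_i).
\]
\end{theorem}

\begin{proof}
For $b\in\{0,1\}$, write $w_b=W_i(\cdot|b)$. The plane vector $(w_b,\sqrt{w_0w_1})$ has length $\sqrt{w_b(w_0+w_1)}$ and integral $(1,Z_i)$. By the triangle inequality,
\begin{equation}
A_b\triangleq\int\sqrt{w_b(w_0+w_1)}\ \ge\ \sqrt{1+Z_i^2}.
\label{eq:triangle}
\end{equation}
Since $A_0=\sqrt2\,\Omega_i$, the case $b=0$ is the lower bound.

The case $b=1$ and the Cauchy--Schwarz inequality, with $\int w_1=1$, give
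\begin{align*}
\sqrt{1+Z_i^2}-Z_i
&\le\int\sqrt{w_1}\,\bigl(\sqrt{w_0+w_1}-\sqrt{w_0}\bigr)\\
&\le\Bigl(\int\bigl(\sqrt{w_0+w_1}-\sqrt{w_0}\bigr)^2\Bigr)^{1/2}\\
&=\sqrt{3-2A_0}.
\end{align*}
The left side is positive, and squaring yields $A_0\le1-Z_i^2+Z_i\sqrt{1+Z_i^2}=\sqrt2\,\psi(Z_i)$.
\end{proof}

Step \eqref{eq:triangle} is the Jensen step of~\cite{TuHT}, written without likelihood ratios. What is new is the second paragraph, which uses the same estimate again to reach the upper bound.

The error bounds of \cite[Corollary~2]{TuHT} now follow. The upper bounds below are smaller than those of~\cite{TuHT} by the classical factor $\frac12$ in \eqref{eq:classical}.

\begin{corollary}
\label{cor:errors}
Let
\[
L_i\triangleq\frac12\Biggl(1-\sqrt{1-\Bigl(\frac{1+Z_i^2}{2}\Bigr)^{M}}\Biggr).
\]
For the neutral rule in the ideal SC-consistent model,
\begin{equation}
L_i\le P_{e,i}^{(M)}\le\tfrac12\,\psi(Z_i)^M.
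\label{eq:position}
\end{equation}
In the ideal sequence-level model of Section~III-B,
\begin{equation}
1-\prod_{i=0}^{N-1}(1-L_i)\le\Pr(\mathcal E_{\rm tot})\le\frac12\sum_{i=0}^{N-1}\psi(Z_i)^M.
\label{eq:sequence}
\end{equation}
\end{corollary}

\begin{proof}
Both bounds in \eqref{eq:classical} increase with $\Omega_i$, so Theorem~\ref{thm:main} gives \eqref{eq:position}. The right side of \eqref{eq:chain} is nondecreasing in each $P_{e,i}^{(M)}$ and is at most $\sum_iP_{e,i}^{(M)}$. Inserting \eqref{eq:position} gives \eqref{eq:sequence}.
\end{proof}

\section{Tightness of the Bounds}

\subsection{General Binary-Input Channels}

For $z\in[0,1]$, consider the Z-channel with $w_0=(1-z^2,z^2)$ and $w_1=(0,1)$. It has
\[
Z_i=z,\qquad A_0=\sqrt2\,\psi(z),\qquad A_1=\sqrt{1+z^2}.
\]
It thus attains the upper bound of Theorem~\ref{thm:main}, and with its inputs exchanged it attains the lower bound. Neither bound can be improved over all binary-input channels, at any value of $Z_i$. The example is implicit in~\cite{TuHT}, since for $0<z<1$ the interpolation nodes $0$ and $1/z$ are its two values of $\sqrt{w_1/w_0}$.

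\subsection{Symmetric Channels}

Call $W_i$ symmetric if $w_1=w_0\circ\pi$ for some involution $\pi$ of the output space that preserves the dominating measure. The BPSK-AWGN synthetic channels have this well-known property (cf.~\cite{Arikan2009}). Indeed, flipping $u_i$ in \eqref{eq:synthetic} adds row $i$ of $\mathbf G_N$ to the codeword, so we may let $\pi$ negate the samples $r_j$ on the support of that row.

The binary erasure channel (BEC) and the binary symmetric channel (BSC) are extremal in many comparisons of channel parameters; see, e.g., \cite{Alsan,HircheShaya}. The same pattern appears here.

\begin{proposition}
\label{prop:sym}
For every symmetric binary-input channel $W_i$,
\begin{equation}
Z_i+\frac{1-Z_i}{\sqrt2}\le\Omega_i\le\sqrt{\frac{1+Z_i}{2}}.
\label{eq:sym}
\end{equation}
Every BEC attains the lower bound, and every BSC attains the upper bound.
\end{proposition}

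\begin{proof}
Put $g=\sqrt{w_0w_1}$, so that $0\le g\le Q_i$ and $(\sqrt{w_0}+\sqrt{w_1})^2=2(Q_i+g)$. The change of variables $y\mapsto\pi(y)$ shows that $A_0=A_1$. Therefore
\[
\sqrt2\,\Omega_i=\frac{A_0+A_1}{2}=\int\sqrt{Q_i(Q_i+g)}.
\]
By the Cauchy--Schwarz inequality, the integral is at most $\sqrt{1+Z_i}$. Equality holds when $g$ is proportional to $Q_i$, as it is for a BSC.

Next, $c=\sqrt2-1$ satisfies $c^2=1-2c$, so
\[
Q_i(Q_i+g)-(Q_i+cg)^2=c^2g(Q_i-g)\ge0.
\]
The integral is thus at least $1+cZ_i$, which gives the lower bound. Equality holds when $g\in\{0,Q_i\}$ at every output, as it does for a BEC.
\end{proof}

The BEC and the BSC each realize every value of $Z_i$ in $[0,1]$, and both obey Theorem~\ref{thm:main}. The interval in \eqref{eq:sym} therefore lies inside the one in \eqref{eq:main}. At $Z_i=0.9$, for instance, \eqref{eq:main} gives $0.9513\le\Omega_i\le0.9906$, while \eqref{eq:sym} gives $0.9707\le\Omega_i\le0.9747$. For BPSK-AWGN, \eqref{eq:sym} may replace Theorem~\ref{thm:main} in the proof of Corollary~\ref{cor:errors}.

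\section{Conclusion}

The upper bound of Tu, Yang, Feng, and Niu on the overlap coefficient is a consequence of their lower bound, applied with the inputs exchanged, and the Cauchy--Schwarz inequality. This gives a proof of the two-sided inequality in a few lines, for every binary-input channel. Their error bounds for the neutral rule in the ideal SC-consistent model then follow from the classical Bhattacharyya bounds. For symmetric channels with a given Bhattacharyya parameter, the overlap coefficient lies between the values taken by the BEC and the BSC.

\end{document}
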